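# The sharp limit on the market share of a randomizing CAV fleet depends on road topology through a single integer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a fleet of connected autonomous vehicles (CAVs) can attract drivers who dislike automated driving by creating congestion at random and steering them around it. We ask how far this can go. We use the model of Jamróz, Kucharski and Watling, with infinitesimal drivers who compare mean travel times, on any network with one origin and one destination. For polynomial delays of degree at most $d$, every driver carries an explicit credit, positive for enthusiasts and negative for reluctant drivers, and the credits of a stable fleet have a non-negative sum. The resulting bound on market share is sharp for every topology, as a supremum over delay functions and numbers of lanes. Topology enters only through the serial-parallel width. For affine delays on series-parallel networks, the condition says that the members' mean discount factor is at most 1. We also obtain the sharp bound under a regulatory cap on link travel times. Finally, for parallel routes and under further assumptions on the population, we determine when two routing patterns suffice to approach the bound, and show that the best share on $R$ routes falls short of it by $\Theta(R^{-2})$.

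## 1 Introduction

In the model of [1], driver $i$ either routes independently (HDV) or joins a centrally routed fleet (CAV). Independent driving costs $t_{min}$, the expected travel time of the best route. Membership costs $\gamma_iT_i$, where $T_i$ is the mean travel time the fleet delivers and $\gamma_i$ is a personal discount factor. Deterministic routing cannot retain a *reluctant* driver, one with $\gamma_i>1$. The discovery of [1] is that mixed routing can. The fleet sends its *enthusiasts*, who have $\gamma_i<1$, to congest a randomly chosen route, and sends the reluctant members elsewhere.

Enthusiasts thus pay for reluctant drivers, and it is natural to ask **at what exchange rate**. How many reluctant drivers can one enthusiast buy, and which features of a city determine the answer?

Although the operator may use any number of routing patterns and treat each driver differently, the answer is a single inequality. Suppose the delays are polynomials of degree at most $d$ with non-negative coefficients. Let $k$ be the largest number of links that a route shares with a minimal cut. We show that every stable fleet $F$ satisfies

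$$\int_F\Psi_k(1/\gamma_i)\,di\ge0,\qquad \Psi_k(\rho)=\max_{1\le\lambda\le k}\,(\rho-\lambda)\Big(\frac{\lambda}{\rho}\Big)^{1/d}.$$

Conversely, if the inequality is strict, then $F$ can be retained on any topology with this $k$, given suitable delays and enough lanes. For a city whose delays and lanes are already fixed, the inequality is only a necessary condition.

We prove a more general version, which includes free-flow times and a cap on how far a link's travel time may exceed its mean. It quantifies the trade-off between market share and the unpredictability that [1] warns about. It also shows that regulation changes the role of topology. Without a cap, for quartic delays and discount factors of at least $1/4$, no topology has a higher limit than parallel routes. Under a tight cap, a Wheatstone network can nearly double the exchange rate, because one enthusiast can congest two alternatives in a single trip.

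Section 2 sets up the model. Section 3 reduces every network, with arbitrary delays, to a normal form that depends only on $k$. Section 4 proves the inequality and its sharpness. Section 5 examines how many patterns and routes are needed to approach the limit. Section 6 gives three scenarios, and Section 7 discusses the results. One proof is deferred to the Appendix.

### 1.1 Background

The closest work is [1]. For deterministic routing on parallel routes, it gives a necessary condition for full market share in terms of $\mathbb E(1/\gamma)$, together with a feasibility test. Mixed routing is treated by example, while the general structure of partial-share equilibria and non-parallel routes are left open. The sequel [2] compares randomized heuristics in simulations on two routes. We know of no earlier upper bound on the share obtainable by mixed routing.

When all $\gamma_i=1$, a stable fleet is a coarse correlated Wardrop equilibrium. Koessler, Scarsini and Tomala [3] show that in congestion games these are mixtures of Wardrop equilibria. Work on approximate equilibria [4, 5, 6] bounds the social cost when drivers tolerate routes longer than the best one. Our problem is different because some drivers must do strictly *better* than the best fixed route.

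The integer $k$ is the serial-parallel width, introduced by Meir and Parkes [7] to bound externalities between driver types and studied by Deligkas and Meir [8]. The idea of congesting several alternatives with one zig-zag route comes from these papers and from the study of malicious players [9]. Our other tools are standard: distance-level cuts, Chebyshev's association inequality and majorization.

## 2 Model formulation and research questions

### 2.1 Network, drivers and routings

The network $G$ is a finite directed multigraph with origin $O$ and destination $D$. A *route* is a simple $O$–$D$ path. Each link $e$ has a non-decreasing delay function $t_e:[0,\infty)\to[0,\infty)$. A *lane expansion* of $G$ replaces every link by finitely many parallel links, called lanes. The parallel networks of [1] are the lane expansions of a single link.

Drivers form the interval $I=[0,1]$, and statements about them hold up to null sets. We order them so that $\gamma_i$ is non-decreasing. We assume that $0<\gamma_0\le\gamma_1<\infty$ and that enthusiasts have positive mass. The *tolerance* of driver $i$ is $\rho_i=1/\gamma_i$.

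A *routing pattern* is an assignment plan as in [1], that is, a measurable function $\mu(i,P)\ge0$ with $\sum_P\mu(i,P)=1$. Put $\mu(i,e)=\sum_{P\ni e}\mu(i,P)$, so that the link flows are $q_e=\int_I\mu(i,e)\,di$. A *mixed routing* draws one of finitely many patterns each day. With $\mathbb E$ denoting expectation over this draw, let

$$\bar t_e=\mathbb E\,t_e(q_e),\qquad t_{min}=\min_P\sum_{e\in P}\bar t_e,\qquad T_i=\mathbb E\sum_e\mu(i,e)\,t_e(q_e).$$

We always assume $t_{min}>0$.

### 2.2 Equilibria

**Definition 2.1 (Stable state).** A mixed routing is a *stable state with fleet* $F\subset I$ if

i) $\gamma_iT_i\le t_{min}$ for $i\in F$;

ii) for $i\notin F$, the plan $\mu(i,\cdot)$ is the same in all patterns and uses only routes of expected time $t_{min}$.

Its *market share* is $|F|$.

Thus no member wants to defect, and independent drivers, who do not know the day's pattern, are in user equilibrium. The operator need not make offers to non-members. The Stackelberg operator of [1] seeks a stable state of largest share.

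### 2.3 Admissible driving conditions

**Definition 2.2 (Admissible state).** Fix $1\le d<\infty$, $0\le a<1$ and $1<B\le\infty$. A state is *admissible* if every link satisfies:

- **(A1)** $(t_e(q)-t_e(0))/q^d$ is non-increasing in $q>0$;
- **(A2)** $t_e(0)\ge a\,\bar t_e$;
- **(A3)** $t_e(q_e)\le B\,\bar t_e$ in every pattern.

Condition (A1) covers polynomials of degree at most $d$ with non-negative coefficients, including BPR functions. Condition (A2) limits average congestion, and (A3) is a reliability cap that a regulator might impose. The values $a=0$ and $B=\infty$ switch the last two conditions off.

### 2.4 Research questions

- **(Q1)** Which features of the topology affect the fleets that can be retained?
- **(Q2)** What is the largest market share of an admissible stable state?
- **(Q3)** How many patterns and routes are needed to approach that share?

Sections 3, 4 and 5 address these in turn.

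## 3 Serial-parallel width and $k$-pass systems

A *cut* is a set of links that meets every route. It is *minimal* if no proper subset is a cut.

**Definition 3.1 (Serial-parallel width [7, 8]).** The *width* $k(G)$ is the maximum of $|P\cap C|$ over routes $P$ and minimal cuts $C$.

An acyclic network in which every link lies on a route has width 1 exactly when it is series-parallel [8, Theorem 27]. The Wheatstone network has width 2. Lane expansion preserves width, since a minimal cut contains all lanes of a link or none, while a route uses at most one of them.

Our normal form is a parallel network in which a member may be made to travel up to $k$ times a day.

**Definition 3.2 ($k$-pass system).** A *$k$-pass system with fleet $F$* consists of finitely many lanes $r$ with non-decreasing delays $z_r(\cdot)$, and a random choice among finitely many functions $\mu(i,r)\ge0$. With $q_r=\int_I\mu(i,r)\,di$, we require:

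i) $1\le\sum_r\mu(i,r)\le k$ in every pattern;

ii) $\mathbb E\,z_r(q_r)=1$ for every lane;

iii) $T_i:=\mathbb E\sum_r\mu(i,r)z_r(q_r)\le\rho_i$ for $i\in F$;

iv) for $i\notin F$, $\mu(i,\cdot)$ is non-random and has sum 1, so that $T_i=1$.

Admissibility is defined as for links.

**Proposition 3.3 (From a network to a $k$-pass system).** *A stable state on a network of width $k$ yields a $k$-pass system with the same fleet and the same pattern probabilities.*

*Proof.* Let $\pi(v)$ be the distance from $O$ to $v$ for the link lengths $\bar t_e$. For $0<s<t_{min}$, the links $(u,v)$ with $\pi(u)\le s<\pi(v)$ form a cut. Choose a minimal cut $C_s$ inside it, piecewise constant in $s$, and set

$$\ell_e=\frac{|\{s\in(0,t_{min}):e\in C_s\}|}{t_{min}}.$$

For $e=(u,v)$ we have $\pi(v)\le\pi(u)+\bar t_e$. Moreover, each route meets each $C_s$ between 1 and $k$ times. Hence

$$\ell_e\le\bar t_e/t_{min},\qquad 1\le\sum_{e\in P}\ell_e\le k\quad\text{for every route }P.\tag{1}$$

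In particular, the sum equals 1 on routes of expected time $t_{min}$.

Take one lane for each link with $\ell_e>0$, and put

$$z_e(q)=t_e(q/\ell_e)/\bar t_e,\qquad \mu'(i,e)=\ell_e\,\mu(i,e).$$

This lane has flow $\ell_eq_e$ and travel time $t_e(q_e)/\bar t_e$, which gives ii). Conditions i) and iv) follow from (1). So does iii), because

$$\mathbb E\sum_{e:\,\ell_e>0}\mu(i,e)\frac{\ell_e}{\bar t_e}\,t_e(q_e)\le\frac{T_i}{t_{min}}.\qquad\square$$

**Proposition 3.4 (From a $k$-pass system to a network).** *Let $G$ have width $k$. Every $k$-pass system is realized by a stable state on a lane expansion of $G$, with the same fleet, pattern probabilities and times $T_i$, and with $t_{min}=1$.*

*Proof.* Choose a minimal cut $C$ and a route $P^*$ with $P^*\cap C=\{e_1,\dots,e_k\}$. By minimality, for each $j$ there is a route $P_j$ meeting $C$ only in $e_j$. Replace $e_j$ by lanes $(j,r)$ with delays $q\mapsto z_r(kq)$. Give the other links of $C$ constant delay 1, and all remaining links delay 0.

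Fix a pattern and a driver $i$. Let $\lambda=\sum_r\mu(i,r)$, and choose $\beta\in[0,1]$ with $1+(k-1)\beta=\lambda$, taking $\beta=0$ if $k=1$. Assign the driver to $P^*$ with proportion $\beta$ and to each $P_j$ with proportion $(1-\beta)/k$. On $e_j$, use lane $(j,r)$ with proportion $\mu(i,r)/\lambda$.

The driver then uses $e_j$ with proportion $\beta+(1-\beta)/k=\lambda/k$, and lane $(j,r)$ with proportion $\mu(i,r)/k$. That lane therefore has flow $q_r/k$ and time $z_r(q_r)$, so $T_i$ is unchanged.

The expected time of any route is the number of its links in $C$. Thus $t_{min}=1$. Non-members have $\beta=0$, so they use only fastest routes. $\square$

Combining the two constructions answers (Q1).

**Theorem 3.5 (Only the width matters).** *Let $k(G)\le k(G')$. Every stable state on $G$, with arbitrary non-decreasing delays, can be reproduced on a lane expansion of $G'$ with the same fleet and pattern probabilities. Each new link either has constant delay, or has delay $q\mapsto\alpha t_e(\alpha'q)$ for some old link $e$ and some $\alpha,\alpha'>0$, and travel time $\alpha t_e(q_e)$ in every pattern.*

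Both constructions preserve (A1)–(A3), since these conditions are invariant under such rescaling and hold for constant delays.

## 4 Credits and the maximal market share

**Definition 4.1 (Credit).** Let

$$\phi(z)=\frac{z-1}{(z-a)^{1/d}}\quad\text{for }z>a,\qquad \phi(z)=-\infty\quad\text{for }z\le a.$$

The *credit* of a driver of tolerance $\rho$ in a network of width $k$ is

$$\Psi_k(\rho)=\max_{1\le\lambda\le k}\lambda\,\phi\big(\min\{B,\rho/\lambda\}\big).\tag{2}$$

Writing $\phi(z)=(z-a)^{1-1/d}-(1-a)(z-a)^{-1/d}$ shows that $\phi'>0$ and $\phi''<0$ on $(a,\infty)$. The derivative of $\phi(y)/y$ has the sign of $d(y-a)-y(y-1)$. Hence $\phi(\min\{B,y\})/y$ increases strictly up to

$$b=\min\Big\{B,\ \tfrac12\big(d+1+\sqrt{(d+1)^2-4ad}\,\big)\Big\}>1$$

and decreases strictly afterwards. Substituting $y=\rho/\lambda$ in (2) gives

$$\Psi_k(\rho)=\begin{cases}\phi(\rho),&\rho\le b,\\ \rho\,\phi(b)/b,&b\le\rho\le kb,\\ k\,\phi(\min\{B,\rho/k\}),&\rho\ge kb.\end{cases}\tag{3}$$

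So $\Psi_k$ is non-decreasing and continuous on $(a,\infty)$, and has the sign of $\rho-1$.

The next statement explains the choice of $\phi$. We use the convention $0\cdot(-\infty)=0$.

**Proposition 4.2 (Balance on one lane).** *Let the delay $z(\cdot)$ satisfy (A1) and $z(0)\ge a$. Let $q$ be a random flow with finitely many values, and suppose that $z=z(q)$ has $\mathbb Ez\ge1$. Then $z>a$ whenever $q>0$. Put $h=q(z-a)^{-1/d}$, with $h=0$ if $q=0$. There is a constant $c\ge0$ such that, in every pattern,*

$$q\,\phi(z)=c\,(z-1)+|h-c|\,|z-1|.\tag{4}$$

*In particular, $\mathbb E[q\,\phi(z)]\ge0$.*

*Proof.* If $z(x)=a$ for some $x>0$, then monotonicity and (A1) force $z(\cdot)\equiv a$. This contradicts $\mathbb Ez\ge1$. Next,

$$\frac{z(x)-a}{x^d}=\frac{z(x)-z(0)}{x^d}+\frac{z(0)-a}{x^d}$$

is non-increasing, so $h$ is a non-decreasing function of $q$.

Let $c$ be the largest value of $h$ over patterns with $z<1$, or 0 if there are none. Patterns with $z>1$ have larger flows, and so have $h\ge c$. Thus $(h-c)(z-1)\ge0$ in every pattern. Since $q\phi(z)=h(z-1)$, this is (4). $\square$

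Define

$$M(m)=\int_0^m\Psi_k(\rho_i)\,di,\qquad S_k=\sup\{m\in[0,1]:M(m)\ge0\}.$$

**Theorem 4.3 (Maximal market share).** *Let $G$ have width $k$.*

*i) The fleet of every admissible stable state on $G$, or on a lane expansion of $G$, satisfies*

$$\int_F\Psi_k(\rho_i)\,di\ge0.\tag{5}$$

*ii) If a measurable set $F$ satisfies (5) strictly and $\inf_F\rho_i>a$, then $F$ is the fleet of an admissible stable state on some lane expansion of $G$. All delays can be taken of the form $\alpha+\alpha'q^d$ with $\alpha,\alpha'\ge0$.*

*iii) The supremum of market shares, over lane expansions of $G$, delay functions and admissible stable states, equals $S_k$.*

*Proof.* i) By Proposition 3.3 we may work in an admissible $k$-pass system. Write $z_r=z_r(q_r)$. Summing Proposition 4.2 over lanes gives

$$0\le\sum_r\mathbb E[q_r\phi(z_r)]=\int_I\mathbb E\sum_r\mu(i,r)\,\phi(z_r)\,di.$$

Let $\lambda_i=\mathbb E\sum_r\mu(i,r)\in[1,k]$. Then $T_i/\lambda_i$ is a weighted average of the values $z_r$ over lanes and patterns, so it is at most $B$. By Jensen's inequality,

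$$\mathbb E\sum_r\mu(i,r)\phi(z_r)\le\lambda_i\,\phi(T_i/\lambda_i)\le\Psi_k(T_i).$$

The last term is at most $\Psi_k(\rho_i)$ for members, and equals $\Psi_k(1)=0$ for non-members. This proves (5).

ii) By Proposition 3.4 it suffices to build an admissible $k$-pass system. Using uniform continuity of $\Psi_k$, split $F$ into finitely many classes of masses $m_j>0$, and round the tolerances in class $j$ down to $s_j>a$, so that $\sum_jm_j\Psi_k(s_j)>0$.

Let $\lambda_j$ attain the maximum in (2) for $s_j$. Put $y_j=\min\{B,s_j/\lambda_j\}$ and $v_j=m_j\lambda_j$. Then

$$a<y_j\le B,\qquad\lambda_jy_j\le s_j,\qquad\sum_jv_j\phi(y_j)>0.\tag{6}$$

For a probability vector $w$ with positive entries, set

$$W(w)=\sum_jw_j(v_j/w_j)^d,\qquad Y_j(w)=a+(1-a)\frac{(v_j/w_j)^d}{W(w)}.$$

Note that $\sum_jw_jY_j(w)=1$. Take $w_j^*$ proportional to $v_j(y_j-a)^{-1/d}$. The last inequality in (6) says that $\bar y:=\sum_jw_j^*y_j>1$. Consequently

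$$Y_j(w^*)=a+(y_j-a)\frac{1-a}{\bar y-a}<y_j.$$

By continuity, there is a rational vector $w_j=n_j/N$ with $Y_j(w)<y_j$ for all $j$.

Take $N$ identical lanes with delay $a+(1-a)(Nq)^d/W(w)$. Reserve $n_j$ of them for class $j$, whose members have $\mu(i,r)=\lambda_j/n_j$ on each. These lanes carry flow $v_j/n_j$ and have time $Y_j(w)$.

Apply the $N$ cyclic shifts of this pattern with equal probabilities. Every lane then has mean time 1, free-flow time $a$, and maximal time below $B$. Members of class $j$ have $T_i=\lambda_jY_j(w)<s_j$. Place the non-members on one further lane of constant delay 1.

iii) Since $\rho_i$ is non-increasing, (5) implies $M(|F|)\ge0$, and hence $|F|\le S_k$.

Conversely, let $0<m<S_k$, and choose $m'>m$ with $M(m')\ge0$. Then $\rho_m>a$, as otherwise $M(m')=-\infty$. If $\rho_m<1$, then $M(m)>M(m')\ge0$. If $\rho_m\ge1$, then $M(m)>0$ because enthusiasts have positive mass. In both cases ii) applies to $F=[0,m]$. $\square$

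**Corollary 4.4 (Arithmetic and harmonic means).** *Let $a=0$ and $B=\infty$.*

*i) With affine delays on a series-parallel network, the arithmetic mean of the members' discount factors is at most 1. A population with $\int_I\gamma_i\,di<1$ can be retained entirely on suitable parallel affine routes.*

*ii) With arbitrary non-decreasing delays on any network, the harmonic mean of the members' discount factors is at most 1. A population with $\int_I\gamma_i^{-1}di>1$ can be retained entirely on suitable parallel routes with polynomial delays.*

*Proof.* i) Here $\Psi_1(1/\gamma)=1-\gamma$.

ii) Chebyshev's association inequality gives

$$\int_IT_i\,di=\sum_e\mathbb E[q_et_e(q_e)]\ge\sum_e\bar t_e\,\mathbb Eq_e\ge t_{min},$$

so $\int_F(\rho_i-1)\,di\ge0$. For the converse, $\Psi_1(\rho)\to\rho-1$ uniformly on $[\rho_1,\rho_0]$ as $d\to\infty$. Apply Theorem 4.3ii with $d$ large. $\square$

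**Corollary 4.5 (When topology matters).** *If all $\gamma_i\ge1/b$, then $S_k$ does not depend on $k$. This holds in particular if $B=\infty$ and all $\gamma_i\ge1/d$. On the other hand, for all $d,a,B,k$ there is a population with $S_k<S_{k+1}$.*

*Proof.* The first claim follows from (3). For the second, $d(y-a)-y(y-1)$ is positive at $y=d$, so $b>d$ when $B=\infty$. Finally, $\Psi_{k+1}(\rho)>\Psi_k(\rho)$ for $\rho>kb$. Give a sufficiently small mass of drivers such a tolerance, and give all others a common tolerance in $(a,1)$. $\square$

**Remark 4.6.**

i) On parallel routes with $B=\infty$, inequality (5) needs only $t_r(0)\ge a\,t_{min}$ in place of (A2). To see this, apply Proposition 4.2 directly to $t_r/t_{min}$.

ii) With several origin–destination pairs, let $t_{min,i}>0$ be the best expected time for driver $i$. Apply Proposition 4.2 to $t_e/\bar t_e$ and sum with weights $\bar t_e$. The same Jensen step then gives $\int_Ft_{min,i}\Psi_\infty(\rho_i)\,di\ge0$, where $\Psi_\infty$ allows all $\lambda\ge1$ in (2).

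iii) For $a=0$ and $B=\infty$, the middle slope in (3) is $\theta=d(d+1)^{-1-1/d}$. The same constant appears in Roughgarden's price of anarchy $1/(1-\theta)$ [10].

## 5 Patterns and routes needed to approach the limit

Throughout this section, **routes are parallel, $B=\infty$, $\rho_1>a$ and $S:=S_1<1$**. Then $\Psi_1=\phi$, the function $M$ is Lipschitz, and $M(S)=0$.

Normalize each state so that $t_{min}=1$. Let $z_r=t_r(q_r)$, and let $h_r,c_r$ be given by Proposition 4.2. One can read $c_r$ as an effective capacity, since the delay $a+(q/c)^d$ has $h=c$ at all positive flows.

Let $Z_i$ be the travel time of driver $i$ when a pattern is drawn and a route is then drawn from $\mu(i,\cdot)$. Put $\sigma_i=\rho_i$ for members and $\sigma_i=1$ for non-members. Finally, let

$$\Delta(z,\rho)=\phi(\rho)+\phi'(\rho)(z-\rho)-\phi(z)\ge0.$$

**Proposition 5.1 (Sources of lost share).** *An admissible stable state of share $m$ satisfies*

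$$\int_I\mathbb E\,\Delta(Z_i,\sigma_i)\,di+\sum_r\mathbb E\big[|h_r-c_r|\,|z_r-1|\big]+\sum_rc_r(\mathbb Ez_r-1)\le M(m),\tag{7}$$

*and all three terms are non-negative.*

*Proof.* By (4), the last two terms add up to $\int_I\mathbb E\phi(Z_i)\,di$. Since $\mathbb EZ_i\le\sigma_i$ and $\phi'>0$, we have $\mathbb E\phi(Z_i)+\mathbb E\Delta(Z_i,\sigma_i)\le\phi(\sigma_i)$. Integrate, and use $\int_F\phi(\rho_i)\,di\le M(m)$. $\square$

Let $\nu$ be the finite measure defined by

$$\int g\,d\nu=\int_0^S\frac{g(\rho_i)}{(\rho_i-a)^{1/d}}\,di.$$

It is a reweighted distribution of tolerances, and its barycentre is 1 because $M(S)=0$. Part i) of the next theorem says that, near the limit, the capacity-weighted histogram of each day's travel times must reproduce $\nu$, apart from mass near time 1.

**Theorem 5.2 (Travel times near the limit, and two patterns).** *Under the assumptions of this section:*

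*i) Along any sequence of admissible stable states with shares tending to $S$,*

$$\mathbb E\,\Big|\sum_rc_r\,g(z_r)-\int g\,d\nu\Big|\to0$$

*for every Lipschitz function $g$ with $g(1)=0$. The routes and delays may vary along the sequence.*

*ii) Such a sequence exists with at most two patterns per state if and only if $\nu$ is symmetric about 1.*

*Proof.* i) All terms of (7) tend to 0. Put $f(z)=g(z)(z-a)^{-1/d}$, so that $|f|\le\mathrm{Lip}(g)\,|\phi|$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$|f(z)-f(\rho)|\le\varepsilon+C_\varepsilon\Delta(z,\rho)\qquad\text{for }z>a,\ \rho\in[\rho_1,\rho_0].\tag{8}$$

For $z$ in a compact subset of $(a,\infty)$, this holds because $\Delta$ is continuous and vanishes only at $z=\rho$. Outside a large enough compact set it holds because, uniformly in $\rho$, we have $\Delta\sim|\phi(z)|\to\infty$ as $z\downarrow a$, while $\Delta$ grows linearly and $\phi(z)=o(z)$ as $z\to\infty$.

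By the second term of (7), we may replace $\sum_rc_rg(z_r)$ by

$$\sum_rh_rg(z_r)=\int_I\sum_r\mu(i,r)f(z_r)\,di,$$

with an expected absolute error tending to 0. By (8) and the first term of (7), we may in turn replace this by $\int_If(\sigma_i)\,di=\int_Ff(\rho_i)\,di$.

Let $\rho^F$ be the non-increasing rearrangement of $\rho|_F$ on $[0,m]$, where $m=|F|$. Then $\rho^F\le\rho$, and (5) gives

$$0\le\int_0^m\big(\phi(\rho_i)-\phi(\rho^F_i)\big)\,di\le M(m)\to0.$$

On $[\rho_1,\rho_0]$, the derivative $\phi'$ is bounded away from 0 and $f$ is Lipschitz. Therefore $\int_Ff(\rho_i)\,di\to\int_0^Sf(\rho_i)\,di=\int g\,d\nu$.

ii) *Necessity.* Let the patterns have probabilities $p\ge1/2$ and $1-p$, counting a single pattern as two equal ones. Let $y_r$ and $y_r'$ be the two values of $z_r-1$. The third term of (7) gives

$$\sum_rc_r\,|py_r+(1-p)y_r'|\to0.\tag{9}$$

Let $A=\int|z-1|\,d\nu>0$. By i),

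$$p\sum_rc_r|y_r|=pA+o(1),\qquad(1-p)\sum_rc_r|y'_r|=(1-p)A+o(1).$$

By (9) the two left-hand sides differ by $o(1)$, so $p\to1/2$. The convergence in i) therefore holds in each pattern separately, and (9) yields $\sum_rc_r|y_r+y_r'|\to0$. Hence

$$\int g\,d\nu=\lim\sum_rc_rg(1+y_r)=\lim\sum_rc_rg(1-y_r')=\int g(2-z)\,d\nu(z).$$

Adding constants extends this to all Lipschitz $g$, so $\nu$ is symmetric.

*Sufficiency.* Let $V=\nu((1,\infty))$. By symmetry, $|z-1|$ has the same non-decreasing quantile function $s:(0,V)\to(0,\infty)$ on both sides of 1. Order the enthusiasts by increasing $|\rho_i-1|$, and split them into $n$ groups of weight $V/n$ for the measure $(\rho_i-a)^{-1/d}di$. Do the same with the reluctant drivers in $[0,S]$.

For $1\le l<n$ put $s_l=s(lV/n)$. Tolerances are at least $1-s_l$ in reluctant group $l$, and at least $1+s_l$ in enthusiastic group $l+1$. The masses of these two groups are therefore at least

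$$\tfrac Vn(1-s_l-a)^{1/d}\qquad\text{and}\qquad\tfrac Vn(1+s_l-a)^{1/d}.$$

Place exactly these masses on two routes with delay $a+(nq/V)^d$, and swap them according to a fair coin common to all $l$. The travel times are $1-s_l$ and $1+s_l$, and both routes have mean 1.

Put everyone else on a route of constant delay 1, keeping those with $\rho_i\ge1$ as members. The mass of reluctant members is a Riemann sum for $\int_0^V(1-s(u)-a)^{1/d}du$, which is the whole reluctant mass in $[0,S]$. So the share tends to $S$. $\square$

**Remark 5.3.** By Theorem 3.5, part ii) also holds for series-parallel networks. For two driver types with tolerances $\rho_-<1<\rho_+$, symmetry means $\rho_-+\rho_+=2$. Open Problem 6.1 of [1] asks whether two patterns are the most cost-efficient way to raise the travel times of independent drivers. When many routes are allowed and $\nu$ is not symmetric, some attainable shares cannot be reached with two patterns at any cost.

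The loss from having only finitely many routes can also be determined.

**Theorem 5.4 (Finitely many routes).** *In addition to the assumptions of this section, let $i\mapsto\rho_i$ be bi-Lipschitz. Let $S^{(R)}$ be the supremum of shares over delay functions and admissible stable states on $R$ parallel routes. Then $S-S^{(R)}=\Theta(R^{-2})$ as $R\to\infty$.*

The extra assumption says that the discount factors have a density that is bounded, and bounded away from zero, on an interval supporting it. The proof is in Appendix A.

## 6 Illustrative scenarios

### 6.1 Dividing a fixed road capacity

Section 6.3 of [1] uses two routes with delay $1+q$. It retains a population in which 90% have $\gamma=0.7$ and 10% have $\gamma=1.3$. How large could the reluctant fraction $x$ be if the same capacity were divided differently?

Consider routes $t_r=1+q/\kappa_r$ with $\sum_r\kappa_r=2$. Since $\sum_r\kappa_r(\bar t_r-1)=1$, we have $t_{min}\le3/2$. So Remark 4.6i applies with $d=1$ and $a=2/3$. The credits are $\phi(10/7)=9/16$ and $\phi(10/13)=-9/4$. Each reluctant driver costs four enthusiasts, and full market share requires $x\le1/5$.

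This value is attained on 20 routes with delay $1+10q$. Put the reluctant drivers on 13 routes, where they need time $15/13$, and the enthusiasts on 7, where they need $15/7$. Under cyclic shifts, $t_{min}=3/2=\gamma_iT_i$ for everyone. The exact answer is therefore 20%.

### 6.2 The Wheatstone network

Let half of the drivers have $\gamma=1/4$ and half have $\gamma=2$. By Corollary 4.4i, no series-parallel network with affine delays allows a share above $7/8$.

Now take links $Ou$ and $vD$, each with three lanes of delay $4q$, and links $Ov$, $uv$, $uD$ of delay 0. Send the enthusiasts along $O\to u\to v\to D$, all on one uniformly random lane of each of $Ou$ and $vD$. Spread the reluctant drivers evenly over the other four lanes, using the two direct routes.

On each of the two links the lane times are $2,\frac12,\frac12$, so $t_{min}=1$. Enthusiasts have $T_i=4$ and reluctant drivers have $T_i=1/2$. The fleet retains everyone, with equality in (5).

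### 6.3 A cap on unreliability

Let $a=1/2$, let enthusiasts have $\gamma=1/2$, and let reluctant drivers have $\gamma=5/4$. By Theorem 4.3, the best exchange rate is $\Psi_k(2)/|\phi(4/5)|$ reluctant drivers per enthusiast. Formula (3) gives the following values.

| Cap $B$ | $d=1$, $k=1$ | $d=1$, $k\ge2$ | $d=4$, $k=1$ | $d=4$, $k\ge2$ |
|---|---|---|---|---|
| none | 1.00 | 1.03 | 3.34 | 3.34 |
| 1.25 | 0.50 | 0.80 | 0.99 | 1.59 |
| 1.10 | 0.25 | 0.45 | 0.42 | 0.76 |

Without a cap, the steepness of the delays matters much more than the topology. With a cap, a wider network recovers part of the loss, because the fleet replaces one severe jam by two mild ones.

## 7 Discussion

For one origin–destination pair, the three research questions have the following answers.

- If lanes may be added and delays rescaled or made constant, the fleets that can be retained depend on topology only through the serial-parallel width (Theorem 3.5).
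- Under (A1)–(A3), the supremum of market shares is found by admitting drivers in order of enthusiasm until their total credit runs out (Theorem 4.3).
- On parallel routes, under the assumptions of Section 5, two patterns approach this limit only when $\nu$ is symmetric. For bi-Lipschitz tolerances, $R$ routes lose $\Theta(R^{-2})$ (Theorems 5.2 and 5.4).

These results use the basic disutilities of [1] and assume that all randomness comes from the routing. The constructions also assume that the operator knows the discount factors. Several questions remain open.

- What replaces (5) when independent drivers also pay the schedule-risk penalty of [1, Appendix A]?
- What is the best share with $n$ patterns? Theorem 5.2 suggests a connection with complete mixability of $\nu$ in the sense of Wang and Wang [11], which for $n=2$ is symmetry.
- How hard is it to compute the best share when delays and lanes are prescribed?

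## A Proof of Theorem 5.4

Constants below depend only on $d$, $a$ and the population. Since $M(S)=0$ and enthusiasts have positive mass, $\rho_i<1$ for some $i<S$. Hence $M(m)=\Theta(S-m)$ as $m\uparrow S$.

**The loss is at least of order $R^{-2}$.** Consider an admissible stable state of share $m\ge S/2$. Each pattern has at most $R$ distinct travel times. The drivers whose tolerance is within $\delta$ of one of them have mass $O(R\delta)$. Take $\delta$ to be a small constant multiple of $1/R$. Then, in every pattern, members of mass at least $S/4$ have $|Z_i-\rho_i|\ge\delta$.

Since $-\phi''$ is bounded away from 0 on $(a,\rho_0+1]$, the quantity $\Delta(z,\rho)$ is at least a constant times $\min\{1,(z-\rho)^2\}$. So (7) gives $M(m)=\Omega(R^{-2})$. As $M$ is Lipschitz and $M(S)=0$, it follows that $S-m=\Omega(R^{-2})$.

**The loss is at most of order $R^{-2}$.** We use the majorization criterion of [1, Theorem 4.3]. Fix route flows and times. Offers of mean travel times with the correct total are realized by a pattern if and only if, for every $u$, the lowest offers of mass $u$ have total at least that of the fastest flow of mass $u$.

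*Step 1: flows.* Let $N=R-1$ be large, and let $m=S-K_2N^{-2}$. The constant $K_2$, and a constant $K_1$ used below, will be chosen later. Put $x_i=(\rho_i-a)^{1/d}$, which is Lipschitz and bounded away from 0, and put $V=\int_0^mdi/x_i$.

Cut $[0,m]$ into consecutive intervals $J_1,\dots,J_N$ of weight $V/N$ for the measure $di/x_i$. Their lengths are $\Theta(1/N)$. Write $\langle\cdot\rangle_l$ for the average over $J_l$ in this measure.

On a route with delay $a+(Nq/V)^d$, the flow $|J_l|$ produces the time $y_l=a+\langle x\rangle_l^d$. This lies in the range of $\rho$ on $J_l$, and

$$\langle\rho\rangle_l-O(N^{-2})\le y_l\le\langle\rho\rangle_l\le\frac1{|J_l|}\int_{J_l}\rho_i\,di.\tag{10}$$

The three inequalities follow, respectively, from Taylor's formula, Jensen's inequality, and the fact that the weight $1/x$ decreases with $\rho$. Averaging over $l$ gives

$$\frac1N\sum_ly_l\ge1+\frac{M(m)}V-O(N^{-2}).$$

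*Step 2: offers.* Remove the last $K_1N^{-2}$ of mass from $J_N$, leaving the fleet $[0,m']$. This lowers $y_N$ by $\Theta(K_1/N)$. Let $Y_i=y_l$ on $J_l\cap[0,m']$, using the new value of $y_N$. Then $Y$ is non-increasing. For $K_1$ large enough,

$$\int_u^{m'}(\rho_i-Y_i)\,di\ge0\qquad\text{for all }u\in[0,m'].\tag{11}$$

Indeed, on the last interval the integrand is positive and has integral $\Omega(K_1N^{-2})$. Each other complete interval contributes a non-negative amount by (10), and an incomplete one contributes at least $-O(N^{-2})$.

Fix such a $K_1$. The average $\bar y$ of the new times is at least $1+M(m)/V-O(K_1N^{-2})$, so we can fix $K_2$ large enough that $\bar y\ge1$.

Choose $\tau$ so that

$$H(u)=\int_u^{m'}\big(\min\{\rho_i,\tau\}-Y_i\big)\,di$$

vanishes at $u=0$. This is possible by (11) and continuity in $\tau$. Where $\rho_u\le\tau$, (11) gives $H(u)\ge0$. On the remaining initial interval, $H$ is concave and non-negative at both ends. Thus $H\ge0$ everywhere, and the criterion provides a pattern delivering the offers $\min\{\rho_i,\tau\}$.

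*Step 3: mixing.* Apply the $N$ cyclic shifts of this pattern with equal probabilities. Multiply the congestion term of the delay by $(1-a)/(\bar y-a)\le1$. No travel time increases, and each route now has mean 1 and free-flow time $a$. Put the non-members on the $R$-th route, with constant delay 1. The resulting state is admissible and stable, and its share is $S-(K_1+K_2)N^{-2}$. $\square$

## References

[1] G. Jamróz, R. Kucharski, D. Watling. Market share maximizing strategies of CAV fleet operators may cause chaos in our cities. arXiv:2512.03524, 2025.

[2] G. Jamróz, Ł. Gorczyca, R. Kucharski. Randomized routing strategies of fleets of CAVs may prove market efficient. arXiv:2607.14859, 2026.

[3] F. Koessler, M. Scarsini, T. Tomala. Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312.

[4] G. Christodoulou, E. Koutsoupias, P. Spirakis. On the performance of approximate equilibria in congestion games. *Algorithmica* 61, 2011.

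[5] P. Kleer, G. Schäfer. Path deviations outperform approximate stability in heterogeneous congestion games. arXiv:1707.01278.

[6] Y. Cheng, T. Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234, 2026.

[7] R. Meir, D. Parkes. Playing the wrong game: bounding externalities in diverse populations of agents. arXiv:1411.1751.

[8] A. Deligkas, R. Meir. Directed graph minors and serial-parallel width. arXiv:1711.01806.

[9] M. Babaioff, R. Kleinberg, C. Papadimitriou. Congestion games with malicious players. *Games and Economic Behavior* 67, 2009.

[10] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67, 2003.

[11] B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis* 102, 2011.
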